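\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Stab}[1]{\mathcal{C}_{stab(#1)}}
\newcommand{\Sup}[1]{\mathcal{C}_{sup(#1)}}
\newcommand{\Back}[1]{\mathcal{C}_{back(#1)}}
\newcommand{\GS}{\mathit{GS}}
\newcommand{\SGS}{\mathit{SGS}}
\newcommand{\SAp}{\mathit{SA'}}
\newcommand{\Emb}{\mathit{Emb}}
\newcommand{\Mon}{\mathit{Mon}}
\newcommand{\WC}{\mathit{WC}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{Stable Communities in Preference Networks:\\ The Two-Thirds Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

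\begin{abstract}
Borgs, Chayes, Marple and Teng axiomatized communities in preference networks, and asked for a natural consistent community function whose stable communities can be enumerated and sampled in polynomial time. Zeng et al.\ took up this question but set stability aside. We call a community $\delta$-stable if it remains group-stable when any $\delta$-fraction of its members abstain. We show that the maximum number of $\delta$-stable communities among $n$ individuals is $2^{\Theta(n)}$ for $\delta\le 1/2$, $n^{\Theta(\log n)}$ for $1/2<\delta<2/3$, $O(n^2)$ for $\delta=2/3$, and $\Theta(n\log n)$ for $2/3<\delta<1$. For $\delta\ge 2/3$, one consistent function, which can be listed in polynomial time, contains the $\delta$-stable communities of all consistent functions. For $0<\delta<2/3$, these communities cannot be listed in output-polynomial time unless the Exponential Time Hypothesis fails. Under the strong form of group stability, the threshold drops from $2/3$ to $0$.
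\end{abstract}

\section{Introduction}
A theory of community detection has to say which sets of individuals are communities and how to find them. When communities may overlap, these two tasks conflict. A strict definition misses meaningful groups, while a generous one may admit exponentially many. In this paper, we determine how stable a community must be for the axioms on preference networks to permit efficient detection.

Kleinberg \cite{Kle} proved that three natural axioms for clustering are incompatible. Ben-David and Ackerman \cite{BA} obtained a satisfiable system by axiomatizing quality measures instead. For overlapping communities, Balcan et al.\ \cite{BBB} let each member of a set $S$ vote for her top $\theta|S|$ choices, and showed that only polynomially many sets elect themselves with a constant gap. Arora et al.\ \cite{AGSS} listed the analogous communities of a graph in time $n^{O(\log n)}$. Rubinstein \cite{Rub} showed that this is nearly optimal under the Exponential Time Hypothesis (ETH).

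Borgs et al.\ \cite{BCMT,BCMTfull} gave six axioms for community functions on preference networks. The central one, Group Stability ($\GS$), forbids the remaining members of a community to agree on exchanging a subgroup for outsiders. The voting rule of \cite{BBB} violates their axioms. Their own harmonious rule satisfies $\GS$ only in a weak form, and they listed its stable communities in quasi-polynomial time. They asked for a natural, efficiently checkable function that satisfies all the axioms, allows overlaps, and has stable communities that can be enumerated and sampled in polynomial time.

Zeng et al.\ \cite{ZWP} strengthened $\GS$ to an efficiently checkable axiom $\SGS$, and obtained an enumerable function by growing cliques. They dropped the requirement of stability, because even cliques do not withstand arbitrary perturbations of preferences. Their function comes with no guarantee about which communities it misses. (It also needs a small repair to satisfy the axioms; see Remark~\ref{rem:emb}.) They closed by asking for a better trade-off between richness and selectivity.

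We measure stability by the fraction $\delta$ of members who may abstain without endangering $\GS$. The case $\delta=0$ is $\GS$ itself, and cliques qualify for every $\delta<1$. Let $\Stab{\delta}$ be the largest consistent function all of whose communities are $\delta$-stable. In Section~\ref{sec:grade} we define an efficiently checkable relaxation $\Sup{\delta}\supseteq\Stab{\delta}$.

\begin{theorem}\label{thm:main}
Fix a rational $\delta\in(0,1)$, and let $M_\delta(n)$ be the maximum of $|\Stab{\delta}(N)|$ over networks $N$ with $n$ individuals. Then the following bounds hold.
\begin{center}
\begin{tabular}{lll}
\hline
 & $M_\delta(n)$ & Listing $\Sup{\delta}$\\
\hline
$\delta\le 1/2$ & $2^{\Theta(n)}$ & not output-polynomial unless $\mathrm{P}=\mathrm{NP}$\\
$1/2<\delta<2/3$ & $n^{\Theta(\log n)}$ & time $n^{O(\log n)}$, optimal under ETH\\
$\delta=2/3$ & $\Omega(n\log n)$ and $O(n^2)$ & time $O(n^6)$\\
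$\delta>2/3$ & $\Theta(n\log n)$ & time $O(n^6)$\\
\hline
\end{tabular}
\end{center}
Both hardness results allow a factor polynomial in the output size, and apply to every function between $\Stab{\delta}$ and $\Sup{\delta}$. For $\delta\ge2/3$, the function $\Sup{\delta}$ satisfies all six axioms, and all its communities are $(3\delta-2)$-stable.
\end{theorem}

Our results have four consequences.
\begin{enumerate}
\item With stability understood as above, $\Sup{\delta}$ for $\delta>2/3$ answers the question of Borgs et al. It also contains the $\delta$-stable communities of \emph{every} consistent function.
\item The constant $2/3$ is unconditionally optimal. For smaller $\delta$, no polynomial-time algorithm can output a list containing all $\delta$-stable communities.
\item The $n^{O(\log n)}$ bound of \cite{BCMTfull} on stable harmonious communities is tight, even when all six axioms are imposed (Remark~\ref{rem:harm}).
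\item If $\SGS$ is graded in place of $\GS$, polynomial-time listing is possible for every $\delta>0$ (Theorem~\ref{thm:sgs}). So the refinement of \cite{ZWP} changes what can be found, as well as what can be checked.
\end{enumerate}

Section~\ref{sec:pre} recalls the axioms and proves three basic lemmas. Section~\ref{sec:grade} introduces $\delta$-stability. Section~\ref{sec:con} treats $\delta\ge2/3$, and Section~\ref{sec:low} treats $\delta<2/3$. Section~\ref{sec:sgs} turns to $\SGS$, and Section~\ref{sec:end} lists the remaining questions.

\section{Preliminaries}\label{sec:pre}
\subsection{Preference networks}
A \emph{preference network} $N=(V,\Pi)$ assigns to each of $n$ individuals $s\in V$ a total order $\pi_s$ on $V$, written from best to worst. A \emph{prefix} of an order is the set of its first $\ell$ elements, for some $\ell\ge1$. We write $\hat\pi_s$ for the order obtained from $\pi_s$ by moving $s$ to the front. A \emph{clique} is a set that is a prefix of $\pi_s$ for each of its members $s$.

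A \emph{community function} $\C$ maps each network to a collection of non-empty subsets of $V$. It is \emph{constructive} if membership can be decided in polynomial time, and \emph{samplable} if a uniform member of $\C(N)$ can be drawn in polynomial time. It is \emph{enumerable} if $\C(N)$ can be listed in time $n^{O(1)}|\C(N)|$.

Throughout, $k$ denotes the size of the set $S$ under discussion. The parameter $\delta$ is a fixed rational number, on which asymptotic constants may depend.

\subsection{Existing axioms}
An \emph{exchange} for $S$ is a pair $(G,G')$ with $\emptyset\ne G\subsetneq S$, $G'\subseteq V-S$ and $|G|=|G'|$. Its \emph{size} is $|G|$, and it is \emph{single} if its size is $1$. A member $s\in S-G$ \emph{supports} the exchange if there is a bijection $f:G\to G'$ such that $s$ prefers $f(u)$ to $u$ for all $u\in G$. The other members of $S-G$ \emph{oppose} it. The set $S$ is \emph{group-stable} if every exchange has an opponent. Note that support is unaffected by replacing $\pi_s$ with $\hat\pi_s$.

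A community function is \emph{consistent} if it satisfies the following axioms of \cite{BCMT}.
\begin{description}
\item[$A$.] Relabeling the individuals relabels the communities.
\item[$\Mon$.] A community $S$ survives any change of profile in which, for all $s,u\in S$ and $v\in V$, if $s$ preferred $u$ to $v$ then she still does.
\item[$\Emb$.] If $V'\subseteq V$ and the ranks that members of $V'$ give one another are the same in $N'=(V',\Pi')$ as in $N$, then $\C(N')=\C(N)\cap 2^{V'}$.
\item[$\WC$.] The set $V$ is a community.
\item[$\GS$.] Every community is group-stable.
\item[$\SAp$.] If $\{s\}$ is a community, then $s$ is first in $\pi_s$.
\end{description}
The last axiom replaces Self-Approval, to which it is equivalent in the presence of $\GS$ \cite{ZWP}.

\subsection{Properties}
The first statement below is a reformulation of Proposition~1 in \cite{BCMTfull}.

\begin{lemma}\label{lem:basic}
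Let $(G,G')$ be an exchange of size $g$.
\begin{enumerate}
\item[(a)] A member $s\in S-G$ supports it if and only if $|P\cap G'|\ge|P\cap G|$ for every prefix $P$ of $\hat\pi_s$. In particular, a supporter's best element of $G\cup G'$ is in $G'$, and her worst is in $G$.
\item[(b)] For any non-empty set $A$ of supporters, there are $u\in G$ and $v\in G'$ such that more than half of $A$ prefer $v$ to $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
A supporter's bijection maps $P\cap G$ into $P\cap G'$. Conversely, the prefix condition puts the $i$th best element of $G'$ before the $i$th best element of $G$ for each $i$. This proves (a). It also shows that a supporter prefers $v$ to $u$ for at least $g(g+1)/2>g^2/2$ pairs $(u,v)\in G\times G'$. Averaging over the pairs gives (b).
\end{proof}

\begin{lemma}[Distance Lemma]\label{lem:dist}
For $s\in S$, let $d_s(S)$ be the minimum of $|S\sd P|$ over the prefixes $P$ of $\hat\pi_s$. Then $d_s(S)$ is the largest size of an exchange that $s$ supports, or $0$ if she supports none.
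\end{lemma}
\begin{proof}
If $s$ supports $(G,G')$, then every prefix $P$ satisfies
\[|G|=|G\cap P|+|G-P|\le|G'\cap P|+|G-P|\le|S\sd P|.\]
Conversely, let $d=d_s(S)\ge1$. The prefixes $\{s\}$ and $V$ show that $d\le k-1$ and $d\le n-k$. Let $G$ be the $d$ worst members and $G'$ the $d$ best outsiders in $\hat\pi_s$. Then $s\notin G$. Since $|S-P|+|P-S|\ge d$ for every prefix $P$,
\[|P\cap G|=\max(0,d-|S-P|)\le\min(d,|P-S|)=|P\cap G'|.\]
Hence $s$ supports $(G,G')$.
\end{proof}

The \emph{support relation} of $S$ is the set of triples $(s,G,G')$ such that $s$ supports $(G,G')$.

\begin{lemma}[Consistency Lemma]\label{lem:cons}
Consider a condition that depends only on $S$ and its support relation. Suppose it is invariant under relabeling, holds when the relation is empty, is preserved by deleting triples, and implies group stability. Then the sets that satisfy this condition and $\SAp$ form a consistent community function.
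\end{lemma}
\begin{proof}
Axioms $A$, $\GS$ and $\SAp$ are immediate, and $\WC$ holds because $V$ has no exchange. A change of profile allowed by $\Mon$ can only delete triples. In the setting of $\Emb$, the members of $S\subseteq V'$ rank $V-V'$ last. By Lemma~\ref{lem:basic}(a), they support no exchange involving $V-V'$, so the support relation is the same in $N$ and $N'$. The requirement on singletons is also preserved in both cases.
\end{proof}

\section{Grading axiom $\GS$}\label{sec:grade}
\subsection{Stability under abstention}
For communities defined by voting, Borgs et al.\ \cite{BCMTfull} considered $\delta$-strong fixed points, which are elected by every $(1-\delta)$-fraction of their members. We apply the same idea to the vote in $\GS$.

\begin{definition}[$\Stab{\delta}$]
Let $0\le\delta<1$. A set $S$ is \emph{$\delta$-stable} if, for every $D\subseteq S$ with $|D|\le\delta k$, every exchange $(G,G')$ with $S-G-D\neq\emptyset$ has an opponent in $S-G-D$. The function $\Stab{\delta}$ returns the $\delta$-stable sets allowed by $\SAp$.
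\end{definition}

The worst choice of $D$ is the set of opponents. So $S$ is $\delta$-stable if and only if every exchange with a supporter has more than $\delta k$ opponents. Equivalently, every exchange with a supporter satisfies
\begin{equation}\label{eq:stab}
\text{size}+\text{number of supporters}<(1-\delta)k.
\end{equation}

By Lemma~\ref{lem:cons}, $\Stab{\delta}$ is consistent. It contains the $\delta$-stable communities of every consistent function, and $\Stab{0}$ is the top $\C_{comp}$ of the lattice in \cite{BCMT}. By $\Emb$, the quantity $M_\delta(n)$ is non-decreasing in $n$, so the networks in our lower bounds can be padded to any larger size.

\begin{example}\label{ex}
Let $V=\{1,\dots,5\}$, $\pi_1=\pi_2=\pi_3=[12345]$ and $\pi_4=\pi_5=[45123]$. For $S=\{1,2,3,4\}$, the exchanges with a supporter are $(\{u\},\{5\})$ for $u\le3$. Each has one supporter and two opponents. Hence $S$ is $\delta$-stable exactly when $\delta<1/2$.
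\end{example}

\subsection{A checkable relaxation}
Condition \eqref{eq:stab} ranges over exponentially many exchanges. We relax it by bounding its two terms separately, and by counting supporters only for single exchanges.

\begin{definition}[$\Sup{\delta}$]
The \emph{supermajority function} $\Sup{\delta}$ returns the sets $S$ allowed by $\SAp$ such that
\begin{itemize}
\item[(L)] no exchange of size at least $(1-\delta)k$ has a supporter, and
\item[(S)] every single exchange has fewer than $(1-\delta)k$ supporters.
\end{itemize}
\end{definition}

By Lemma~\ref{lem:dist}, (L) says that $d_s(S)<(1-\delta)k$ for all $s\in S$. Hence both conditions can be checked in time $O(n^3)$. In Example~\ref{ex}, the overlapping sets $\{1,2,3,4\}$ and $\{4,5\}$ belong to $\Sup{\delta}(N)$ for every $\delta<3/4$.

\begin{theorem}\label{thm:sand}
For every $\delta$, $\Stab{\delta}\subseteq\Sup{\delta}$. If $\delta\ge2/3$, then $\Sup{\delta}\subseteq\Stab{3\delta-2}$, and $\Sup{\delta}$ is consistent.
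\end{theorem}
\begin{proof}
The first inclusion follows from \eqref{eq:stab}. Now let $S\in\Sup{\delta}(N)$ and $r=(1-\delta)k$, and take an exchange with a supporter. Its size is less than $r$ by (L). By Lemma~\ref{lem:basic}(b), more than half of its supporters support one common single exchange. So it has fewer than $2r$ supporters by (S). The left side of \eqref{eq:stab} is therefore less than $3r=(1-(3\delta-2))k$. In particular $S$ is group-stable, and Lemma~\ref{lem:cons} applies.
\end{proof}

\section{Constructing community functions}\label{sec:con}
\subsection{$\Sup{\delta}$ is efficient to list}
The idea is that the top choices of any one member form an electorate close enough to $S$ to elect $S$ exactly.

For a multiset $Q$ of individuals and $u\ne v$, let $\mu_Q(u,v)$ be the number of $w\in Q$ with $u$ before $v$ in $\hat\pi_w$, minus the number with $v$ before $u$. Say that $u$ \emph{beats} $v$ if $\mu_Q(u,v)>0$. Say that $Q$ \emph{elects} $S$ if each member of $S$ beats each outsider. In that case every member beats at least $n-k$ individuals, and every outsider beats at most $n-k-1$. Hence $S$ consists of the $k$ individuals with the most wins, and is determined by $Q$ and $k$.

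\begin{lemma}\label{lem:elect}
Let $S\in\Sup{\delta}(N)$ and $s\in S$. Some prefix $Q$ of $\hat\pi_s$ with $|Q|<2k$ satisfies $\mu_Q(u,v)>(3\delta-2)k$ for all $u\in S$ and $v\notin S$.
\end{lemma}
\begin{proof}
Let $r=(1-\delta)k$. By (L) and Lemma~\ref{lem:dist}, some prefix $Q$ has $|S\sd Q|<r$. The members $w\in S$ with $v$ before $u$ in $\hat\pi_w$ are exactly the supporters of $(\{u\},\{v\})$; there are none if $k=1$. Hence $\mu_S(u,v)>k-2r$ by (S). Adding or removing a voter changes the margin by $1$, so $\mu_Q(u,v)>k-3r$.
\end{proof}

\begin{algorithm}
\caption{List $\Sup{\delta}(N)$ for $\delta\ge2/3$}\label{alg}
\begin{algorithmic}[1]
\State $\mathcal{R}\gets\emptyset$
\For{$s\in V$ and each prefix $Q$ of $\hat\pi_s$}
\State Sort $V$ by decreasing number of wins under $\mu_Q$
\For{each prefix $S$ of the sorted list}
\If{$S\in\Sup{\delta}(N)$} $\mathcal{R}\gets\mathcal{R}\cup\{S\}$ \EndIf
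\EndFor
\EndFor
\State \Return $\mathcal{R}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:list}
For $\delta\ge2/3$, Algorithm~\ref{alg} lists $\Sup{\delta}(N)$ in time $O(n^6)$, and $|\Sup{\delta}(N)|\le2n^2$. Thus $\Sup{\delta}$ is enumerable and samplable. For $\delta>2/3$,
\[|\Sup{\delta}(N)|\le\frac{3n(1+\ln n)}{3\delta-2}.\]
\end{theorem}
\begin{proof}
\textbf{Correctness:} By Lemma~\ref{lem:elect}, every community is elected by one of the sets $Q$ that the algorithm tries.

\textbf{Complexity:} There are $n^2$ sets $Q$. For each, sorting takes time $O(n^3)$, as does each of the $n$ membership tests.

\textbf{Counting:} Fix $k$. There are fewer than $2kn$ pairs $(s,Q)$ with $|Q|<2k$. Each elects at most one set of size $k$, and each community of size $k$ is elected by at least $k$ of them. So there are at most $2n$ such communities.

Now let $\varepsilon=3\delta-2>0$. Shorten the prefix in Lemma~\ref{lem:elect} until its length is congruent to $1$ modulo $\lfloor\varepsilon k\rfloor+1$. At most $\varepsilon k$ voters are removed, so the prefix still elects $S$. At most $2/\varepsilon+1\le3/\varepsilon$ lengths remain possible. Hence there are at most $3n/(\varepsilon k)$ communities of size $k$, and we sum over $k$.
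\end{proof}

\subsection{The number of communities is tight}
The next construction modifies the recursive profile of \cite{ZWP} by raising the branching factor.

\begin{lemma}\label{lem:tree}
For every $\delta<1$, $M_\delta(n)=\Omega(n\log n)$. Moreover, two $\delta$-stable communities can intersect without being nested.
\end{lemma}
\begin{proof}
Fix an integer $a>2/(1-\delta)$. Let $V$ be the leaves of a complete $a$-ary tree, and identify each node with its set of leaves. An individual $s$ prefers leaves whose lowest common ancestor with $s$ is deeper, and breaks ties from left to right.

Let $U$ be a node with children $U_1,\dots,U_a$, each of size $m$. For $0\le i<m$, let $S$ be $U$ without its $i$ rightmost leaves. Every member has $U$ as a prefix, so by Lemma~\ref{lem:dist} an exchange with a supporter has size at most $i$. The members of $U_1\cup\dots\cup U_{a-1}$ have $S$ itself as a prefix and support nothing. Such an exchange therefore has at least $(a-1)m-i>(a-2)m>\delta k$ opponents.

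These sets are distinct, and each of the $\log_a n$ levels supplies $n/a$ of them. For $i>0$, the set $S$ and the clique $U_a$ intersect and are not nested.
\end{proof}

This proves the last two rows and the last sentence of Theorem~\ref{thm:main}.

\section{Richness and complexity}\label{sec:low}
We now show that $2/3$ is the true threshold. Call $\C$ \emph{$\delta$-intermediate} if $\Stab{\delta}\subseteq\C\subseteq\Sup{\delta}$.

\subsection{Between one half and two thirds}
\begin{theorem}\label{thm:mid}
Let $1/2<\delta<2/3$. Then $M_\delta(n)=n^{\Theta(\log n)}$, and $\Sup{\delta}$ can be listed in time $n^{O(\log n)}$. Under ETH, no $\delta$-intermediate function $\C$ can be listed in time $n^{o(\log n)}|\C(N)|^{O(1)}$.
\end{theorem}

We first explain the lower bounds. Two thirds of each community will be a common \emph{core}, which everybody ranks first. This secures (L). The core is evenly split about the other individuals, so it reveals nothing about the last third. That third votes almost unanimously for itself. A single exchange is then opposed by nearly $\frac12\cdot\frac23+\frac13=\frac23$ of the community. The main difficulty is a large exchange, which may deprive the whole last third of its vote. Almost all of the core must oppose every such exchange.

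The last third encodes a solution of a hard problem. Using the rows of a two-dimensional code for this, with auxiliary individuals that exclude inconsistent sets, is an idea of Rubinstein \cite{Rub}.

The following lemma will handle large exchanges. It combines the classical rotation argument for ballot problems with the Erd\H{o}s--Littlewood--Offord inequality \cite{Erd}: a uniformly random subset of $D$ non-zero reals has a prescribed sum with probability at most $2^{-D}\binom{D}{\lfloor D/2\rfloor}\le(D+1)^{-1/2}$.

\begin{lemma}\label{lem:phase}
Let $R\ge2$ be an integer. Take finitely many real weights with sum $0$, at least $R^5$ of them non-zero. Give each an independent uniform phase in $\{1,\dots,R\}$, and let $Y_a$ be the sum of the weights with phase at most $a$. Then $\Pr[Y_a\ge0\text{ for all }a]\le2/R$.
\end{lemma}
\begin{proof}
The event $Y_1,\dots,Y_{R-1}>0$ says that $Y_0=0$ is the unique minimum of $(Y_0,\dots,Y_{R-1})$. Rotating the phases rotates this sequence and adds a constant to it. So the event holds for at most one of the $R$ rotations, and has probability at most $1/R$.

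Fix $1\le a<R$. Let $D$ count the non-zero weights with phase $a$ or $a+1$. Condition on which weights these are and on all other phases. Then $Y_a=0$ with probability at most $(D+1)^{-1/2}$. The variable $D$ is binomial with $t\ge R^5$ trials and success probability $2/R$, so $\mathbb{E}[1/(D+1)]\le R/(2(t+1))\le R^{-4}$. By Jensen's inequality, $\Pr[Y_a=0]\le R^{-2}$. A union bound over $a$ completes the proof.
\end{proof}

\paragraph{The code.} Put $\gamma=2\delta-1$. Fix a rational $\eta$ with $0<\eta<\min\{\gamma,(2-3\delta)/6\}$, the integer $R=\lceil2/\eta\rceil$, and a prime $q\ge4^{1/\eta}$. Let $m\ge2R^5/\eta$ be an integer and write $[m]=\{1,\dots,m\}$.

Call a word of $\mathbb{F}_q^m$ \emph{bad} if it has more than $\eta m$ zeros. There are at most $2^mq^{(1-\eta)m}\le q^{(1-\eta/2)m}$ bad words. So if a subspace has dimension below $\eta m/2$, some vector is not the sum of a bad word and a word of the subspace. Adjoining this vector adds no bad word. In time $2^{O(m)}$, this greedy (Gilbert--Varshamov) procedure gives a linear code $\Gamma$ of dimension $\kappa\ge\eta m/2$ in which distinct words agree in at most $\eta m$ coordinates.

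Any set of more than $\eta m$ coordinates thus contains an \emph{information set}, that is, $\kappa$ coordinates on which $\Gamma$ projects bijectively. A \emph{table} is a symmetric $m\times m$ matrix $Z$ whose rows $Z_i$ lie in $\Gamma$.

\begin{lemma}\label{lem:ext}
Every symmetric matrix indexed by an information set extends to a table. If $I\subseteq[m]$, $|I|>\eta m$, and words $c^i\in\Gamma$ $(i\in I)$ satisfy $c^i_j=c^j_i$ for all $i,j\in I$, then some table has $Z_i=c^i$ for all $i\in I$.
\end{lemma}
\begin{proof}
Let $I_0$ be an information set, and let $B$ be the generator matrix of $\Gamma$ that is the identity on $I_0$. A symmetric matrix $X$ on $I_0$ extends to the table $Z=B^{\top}XB$. For the second statement, take $I_0\subseteq I$ and $X=(c^i_j)_{i,j\in I_0}$. Then $Z_j=c^j$ for $j\in I_0$. For $i\in I$ and $j\in I_0$ we get $Z_{ij}=Z_{ji}=c^j_i=c^i_j$, and hence $Z_i=c^i$.
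\end{proof}

\paragraph{Labels and spoilers.} Fix an information set $I_*$ and a surjection $\chi:\mathbb{F}_q\to\{1,2,3\}$. Let $H$ be any graph whose $\kappa(\kappa+1)/2$ vertices are the unordered pairs $\{i,j\}$ from $I_*$, with $i=j$ allowed. A table $Z$ gives the vertex $\{i,j\}$ the color $\chi(Z_{ij})$. We call $Z$ \emph{proper} if this is a proper coloring. By Lemma~\ref{lem:ext}, a proper table exists if and only if $H$ is $3$-colorable.

The set of \emph{labels} is $\Lambda=[m]\times\Gamma$. A label $(i,c)$ with $i\in I_*$ colors each vertex $\{i,j\}$ by $\chi(c_j)$. Labels $x=(i,c)$ and $y=(j,c')$, possibly equal, \emph{like} each other if $c_j=c'_i$. They \emph{conflict} in each of three cases:
\begin{itemize}
\item they do not like each other;
\item $i=j$ and $c\ne c'$;
\item $x$ colors one end of an edge of $H$, and $y$ gives the other end the same color.
\end{itemize}
A \emph{spoiler} is an ordered pair $(x,y)$ of conflicting labels. A label \emph{likes} this spoiler if it likes both $x$ and $y$.

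\paragraph{The network $N_H$.} Let $b=|\Lambda|^2R^{qm+1}$. The set $V$ consists of a core $K$ of size $2mb$, a \emph{class} of $b$ individuals for each label, and a class of $\lceil2|\Lambda|b/\gamma\rceil$ individuals for each spoiler. Everybody ranks $K$ first and then the classes one after another. The orders inside $K$ and inside each class are common to all individuals. It remains to say how each individual orders the classes. Fix an order $\sigma$ on the classes, which also breaks all ties.
\begin{itemize}
\item A member of a label class likes what her label likes. She ranks first the spoilers she likes, then the labels she likes, then the other spoilers, and last the other labels.
\item Successive members of a spoiler class use $\sigma$ and its reverse alternately.
\item Each $j\in[m]$ divides the classes into $qm+1$ \emph{pieces}, some possibly empty. One piece holds all spoilers. For $i\in[m]$ and $a\in\mathbb{F}_q$, the piece $(i,a)$ holds the labels $(i,c)$ with $c_j=a$. For each $j$ and each assignment of phases in $\{1,\dots,R\}$ to the pieces, $|\Lambda|^2$ members of $K$ sort the classes by phase. Each of them has a \emph{mirror} in $K$ who uses the reverse order of classes.
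\end{itemize}
The network has $2^{O(m)}$ individuals and can be built in time $2^{O(m)}$.

\begin{lemma}\label{lem:yes}
Let $Z$ be a proper table, and let $W$ be the union of the classes of the labels $(i,Z_i)$, $i\in[m]$. Then $S_Z=K\cup W$ is $\delta$-stable and is not a clique.
\end{lemma}
\begin{proof}
Here $|W|=mb$ and $k=3mb$. Half of $K$ prefers any given outsider to any given member of $W$, so $S_Z$ is not a clique. An exchange $(G,G')$ in which $G$ meets $K$ has no supporter. So assume $G\subseteq W$.

\textbf{Claim 1:} Fewer than $2\eta mb$ members of $W$ support $(G,G')$.

Call the labels $(i,Z_i)$ \emph{correct}. They like one another, and none of them conflict. An incorrect label $(i,c)$ is liked by $(j,Z_j)$ only if $c_j=Z_{ji}=Z_{ij}$, which holds for at most $\eta m$ values of $j$. Every spoiler involves an incorrect label, so it too is liked by at most $\eta m$ correct labels. A member of $W$ prefers an outsider $v$ to some $u\in W$ only if she likes the class of $v$. For given $u$ and $v$, at most $\eta mb$ members of $W$ do so. The claim follows from Lemma~\ref{lem:basic}(b).

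\textbf{Claim 2:} At least half of $K$ opposes $(G,G')$.

No class meets both $G$ and $G'$. For a supporter in $K$, the last class that meets $G\cup G'$ meets $G$. Her mirror reaches this class first, and so opposes.

\textbf{Claim 3:} If $G$ meets at least $2R^5$ classes, then at most a $3\eta$-fraction of $K$ supports $(G,G')$.

Choose a uniformly random member of $K$. She uses a uniform $j\in[m]$ and sorts its pieces by independent uniform phases. This includes the mirrors, since reversal replaces phase $a$ by $R+1-a$. Give each piece the weight equal to its number of individuals in $G'$ minus its number in $G$. The weights sum to $0$.

Call $i$ \emph{active} if $G$ meets the class of $(i,Z_i)$. Call an active $i$ \emph{cancelled} if all pieces $(i,a)$ have weight $0$. For this to be possible, $G'$ must meet the class of some label $(i,c)$ with $c\ne Z_i$. Fix such a label, independently of $j$. If $c_j\ne Z_{ij}$, then the piece $(i,c_j)$ meets $G'$ but not $G$, and has positive weight. So each active $i$ is cancelled with probability at most $\eta$.

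By Markov's inequality, the probability that at least half of the active indices are cancelled is at most $2\eta$. For every other $j$, at least $R^5$ pieces have non-zero weight. Lemmas~\ref{lem:basic}(a) and~\ref{lem:phase} then bound the conditional probability of support by $2/R\le\eta$. This proves the claim.

If $G$ meets fewer than $2R^5$ classes, then $|G|\le\eta mb$. Claims 1 and 2 then give at least $mb+(1-3\eta)mb$ opponents. Otherwise Claim 3 gives at least $(2-6\eta)mb$ opponents. Both numbers exceed $3\delta mb=\delta k$.
\end{proof}

\begin{lemma}\label{lem:no}
If some $S\in\Sup{\delta}(N_H)$ is not a clique, then $H$ is $3$-colorable.
\end{lemma}
\begin{proof}
By $\SAp$ we have $k\ge2$, so $k-1\ge(1-\delta)k$. By (S), if $u\in S$ and everybody prefers $v$ to $u$, then $v\in S$. The set $V$ and the prefixes of $K$ are cliques. It follows that $K\subsetneq S\subsetneq V$, and that $S$ meets each class in a possibly empty initial segment. Let $W$ be the part of $S$ in label classes.

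Take $u\in S-K$ and $v\notin S$ in different classes. Such a pair exists, because $S-K$ and $V-S$ are non-empty and there are at least two classes. Count the members who prefer $u$ to $v$, minus those who prefer $v$ to $u$. Over $S$, this margin exceeds $\gamma k-2$ by (S), where the $2$ allows for the vote of $u$. The core contributes $0$. Each of the at most $|\Lambda|^2\le b$ spoiler classes contributes at most $1$. Since $\gamma k/2>\gamma mb\ge b+2$, for every such pair
\begin{equation}\label{eq:margin}
\text{the margin of $u$ over $v$ among the members of $W$ exceeds }\gamma k/2.
\end{equation}
In particular $|W|>\gamma k/2>\gamma mb$. As $|W|\le|\Lambda|b$, we also get $k<2|\Lambda|b/\gamma$. So every spoiler class contains an outsider.

Call a label \emph{present} if its class meets $S$. A member of $W$ ranks a label $x$ above a spoiler $z$ only if she likes $x$ and does not like $z$. Thus \eqref{eq:margin} yields:
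\begin{itemize}
\item[$(*)$] For every present label $x$ and every spoiler $z$, more than half of $W$ like $x$ and do not like $z$.
\end{itemize}

Suppose that present labels $x$ and $y$ conflict, and let $z=(x,y)$. By $(*)$, more than half of $W$ like $x$ but not $z$, and more than half like $y$. Someone then likes $x$ and $y$ but not $z$, which is impossible. So present labels do not conflict.

In particular, the present labels have distinct first coordinates and like one another. There are at least $|W|/b>\eta m$ of them. By Lemma~\ref{lem:ext}, they all have the form $(i,Z_i)$ for one table $Z$. Every member of $W$ therefore likes all $m$ labels $(i,Z_i)$. If $Z$ were not proper, two of these labels, possibly equal, would form a spoiler. All of $W$ would like it, contrary to $(*)$. Hence $Z$ is proper.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mid}]
\textbf{Upper bound:} We use the sampling argument of \cite{AGSS,BBB,BCMTfull}. Let $S\in\Sup{\delta}(N)$, and let $Q$ consist of $t=\lceil(\delta-1/2)^{-2}\ln n\rceil$ independent uniform members of $S$. For $u\in S$ and $v\notin S$, condition (S) and Hoeffding's inequality give
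\[\Pr[\mu_Q(u,v)\le0]\le e^{-2t(\delta-1/2)^2}\le n^{-2}.\]
So some multiset of size $t$ elects $S$. It suffices to test the at most $n^{t+1}$ candidates determined by $Q$ and $k$.

\textbf{Lower bound:} Let $H$ have no edges. All tables are proper, so Lemmas~\ref{lem:ext} and~\ref{lem:yes} give at least $q^{\kappa(\kappa+1)/2}=2^{\Omega(m^2)}$ distinct $\delta$-stable communities. The network has $2^{O(m)}$ individuals, so we may take $m=\Theta(\log n)$.

\textbf{Hardness:} Under ETH, $3$-colorability of graphs with $h$ vertices cannot be decided in time $2^{o(h)}$ \cite{IPZ}. Given such a graph, take $m=\Theta(\sqrt h)$ with $\kappa(\kappa+1)/2\ge h$, add isolated vertices to obtain $H$, and build $N_H$. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, $\C(N_H)$ contains a non-clique if and only if $H$ is $3$-colorable.

Every clique contains the first individual of $K$ and is a prefix of her order, so there are at most $n$ cliques. Run the supposed listing algorithm for the time it is allowed on an output of $n$ sets. Answer yes if it fails to finish or prints a non-clique. This decides $3$-colorability in time $2^{o(m^2)}=2^{o(h)}$.
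\end{proof}

\begin{remark}\label{rem:harm}
A set $S$ belongs to $\C_{harmonious(\lambda)}$ if, for all $u\in S$ and $v\notin S$, at least $\lambda k$ members prefer $u$ to $v$. For fixed $\lambda>1/2$ there are $n^{O(\log n)}$ such sets \cite[Theorem~12]{BCMTfull}. This is tight for every $\lambda<1$, even inside $\C_{comp}$.

To see this, take $\eta<1-\lambda$, delete the spoilers, shrink each label class to one individual, and let $K$ be a single pair of mirrors. Each $S_Z$ is group-stable by the argument for Claim 2. By the argument for Claim 1, at most $\eta m+2$ of its $m+2$ members prefer a given outsider to a given member. For large $m$, this gives $2^{\Omega(m^2)}$ communities on $2^{O(m)}$ individuals.
\end{remark}

\subsection{Up to one half}
For $\delta\le1/2$, a few friends are enough to tip the balance. Both constructions below use a set $X$ divided into \emph{teams} of even size $c\ge4$, with the following \emph{team rule}. Within $X$, each member ranks her own team first. Half of each team ranks the rest of $X$ by a fixed order, and the other half by its reverse.

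Suppose $S\cap X$ is a union of teams, and consider a single exchange inside $X$. The $c-1$ teammates of the departing member oppose it, as does half of every other team in $S$. So the number of its opponents in $X$ is
\begin{equation}\label{eq:team}
(|S\cap X|-c)/2+c-1\ \ge\ |S\cap X|/2+1 .
\end{equation}
Also, by Lemma~\ref{lem:basic}(a), two members with opposite orders on $X$ never both support an exchange inside $X$.

\begin{theorem}\label{thm:exp}
For $0\le\delta\le1/2$, $M_\delta(n)=2^{\Theta(n)}$.
\end{theorem}
\begin{proof}
Let $X$ have $x$ individuals in teams of four, following the team rule. Let $V=K\cup X$, where $K$ consists of $t=80x$ pairs. Everybody ranks $K$ first. Independently for each pair, one partner ranks $X$ uniformly at random and the other uses the reverse order.

Fix disjoint $G,G'\subseteq X$ of size $g\ge2$. By the Catalan count of ballot sequences, a random order satisfies the prefix condition of Lemma~\ref{lem:basic}(a) with probability $1/(g+1)\le1/3$. So each pair contains one supporter with probability at most $2/3$, and otherwise none. By Hoeffding's inequality, $K$ contains more than $3t/4$ supporters with probability at most $e^{-t/72}<3^{-x}$. There are at most $3^x$ choices of $(G,G')$, so we can fix orders for which this never happens.

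Let $S$ be the union of $K$ and any set of teams, so that $k\le161x$. An exchange that removes a member of $K$ has no supporter. Any other single exchange has at least $k/2+1$ opponents by \eqref{eq:team}. Any other exchange has at least $5t/4=100x>k/2$ opponents. This gives $2^{x/4}$ communities that are $1/2$-stable, on $161x$ individuals.
\end{proof}

\begin{theorem}\label{thm:np}
Let $0<\delta\le1/2$. Unless $\mathrm{P}=\mathrm{NP}$, no $\delta$-intermediate function $\C$ can be listed in time polynomial in $n$ and $|\C(N)|$.
\end{theorem}
\begin{proof}
We reduce from deciding whether a graph $H_0$ has a vertex cover of size $h_0$, where $h_0$ is less than the number of vertices. Fix an even $c\ge2/\delta$. Replace each vertex by a team of $c$ twins and each edge by a complete bipartite graph. Call the new graph $H$ and its vertex set $X$, and let $h=ch_0$. A cover of $H$ contains a whole team at one end of each edge of $H_0$. So a cover of $H$ of size less than $h+c$ yields a cover of $H_0$ of size at most $h_0$.

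\textbf{Construction:} A \emph{test} is a pair $(Q,t)$, meant to enforce $|S\cap Q|\ge t$. We use the tests $(\emptyset,0)$, $(X,h)$, and $(e,1)$ for each edge $e$ of $H$. Let $p$ be their number, and let $V=K\cup F\cup X\cup J$.

The set $K$ has size $\lceil(p+3)/\delta\rceil$ and contains one \emph{tester} for each test. All other individuals are \emph{ordinary}. The size of $F$ is a sufficiently large polynomial in $|X|$. Put $k_0=|K|+|F|+h$ and $\tau=\lfloor\delta k_0\rfloor$. Since $\delta\le1/2$, increasing $|F|$ by one if necessary ensures that $\tau\le\delta(k_0-1)$. The set $J$ is the disjoint union of sets $J_s$ of size $|K\cup F\cup X|$, one for each tester $s$.

Everybody ranks $K$ first, in a common order. The tester $s$ of $(Q,t)$ continues with
\[Q,\quad F_s,\quad J_s,\quad\text{the rest of }F\cup X,\quad\text{the rest of }J.\]
Here $F_s\subseteq F$ has size $\tau+2-|K|+|Q|-2t$, which lies between $|X|$ and $|F|$ when $F$ is large. An ordinary individual continues with $F$, then $X$, then $J$ in a common order. She ranks $F$ by a cyclic shift of a fixed order, and each shift is used by at most two ordinary individuals outside $J$.

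It remains to fix the orders on $X$. Members of $X$ follow the team rule, and members of $J$ use any order. Split $K\cup F$ into pairs, with at most one individual left over and no two testers paired. Partners have opposite orders on $X$. Since $F$ is large, we can arrange that for all distinct $u,u'\in X$, at least $|X|$ pairs have $u$ and $u'$ at the two ends of their orders on $X$.

Note that $k-d_s(S)$ is the maximum of $|P\cap S|-|P-S|$ over prefixes $P$ of $\hat\pi_s$. Suppose $K\cup F\subseteq S\subseteq V-J$. For a tester, the sizes of $F_s$ and $J_s$ ensure that this maximum is attained at $P=K\cup Q\cup F_s$. Hence
\begin{equation}\label{eq:test}
k-d_s(S)=\tau+2+2(|S\cap Q|-t).
\end{equation}

\textbf{Claim 1:} If $H_0$ has a cover of size $h_0$, then some set of size $k_0$ is $\delta$-stable.

Let $S$ consist of $K$, $F$ and the teams of the cover. Take an exchange $(G,G')$ with a supporter. There are four cases.
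\begin{itemize}
\item $G'$ meets some $J_s$. Only $s$ can support the exchange, since all other members rank $J_s$ below $S$. By \eqref{eq:test} and Lemma~\ref{lem:dist}, $|S-G|\ge\tau+2$. So there are at least $\tau+1>\delta k$ opponents.
\item $G'\subseteq X$ and $G\not\subseteq X$. All ordinary members of $S-G$ oppose, and there are at least $|F|-|X|>k/2$ of them.
\item The exchange is single and inside $X$. By \eqref{eq:team}, there are at least $(|K|+|F|-1)/2+h/2+1>k/2$ opponents.
\item The exchange is inside $X$, and $G$ contains distinct $u,u'$. Both partners oppose in each pair whose orders have ends $u,u'$. So there are at least $(|K|+|F|-1)/2+|X|>k/2$ opponents.
\end{itemize}

\textbf{Claim 2:} If $H_0$ has no such cover, then $\Sup{\delta}(N)$ has at most $n^{\lceil1/\delta\rceil}+n$ members, and none has size $k_0$.

There are at most $n^{\lceil1/\delta\rceil}$ sets of size less than $1/\delta$. So let $S\in\Sup{\delta}(N)$ have $k\ge1/\delta$. By (S), each single exchange has more than $\delta k-1\ge0$ opponents. Hence $S$ is a prefix of $K$, or $S\supsetneq K$. In the second case each single exchange has more than $p+2$ opponents. If such an $S$ meets $J$, it must be $K\cup F\cup X$ together with a prefix of $J$, since otherwise some single exchange would be opposed only by testers. These sets and the prefixes of $K$ number at most $n$, and none has size $k_0$.

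It remains to exclude $K\subsetneq S\subseteq V-J$. Such a set contains $F$. Indeed, if it misses $F$, only testers can oppose exchanging a member of $X$ for one of $F$. If it meets $F$ in a proper subset, take $u\in S\cap F$ whose cyclic predecessor $v$ is an outsider. Only the testers and the at most two members whose shift begins with $u$ can oppose $(\{u\},\{v\})$.

So \eqref{eq:test} applies, and by (L) its right side exceeds $\delta k$ for every test. If $|S\cap X|=h-j$ with $j\ge1$, the test $(X,h)$ fails, because
\[\tau+2-2j\le\delta(k_0-1)-2(j-1)\le\delta(k_0-j).\]
Hence $k\ge k_0$ and $\tau\le\delta k$. The edge tests now show that $S\cap X$ covers $H$. The test $(\emptyset,0)$ gives $\delta k<\delta k_0+2$, so $|S\cap X|<h+c$. This yields a cover of $H_0$ of size at most $h_0$, a contradiction.

Finally, run the supposed listing algorithm for the time it is allowed on an output of the size in Claim 2. The cover exists if and only if the algorithm fails to finish or prints a set of size $k_0$.
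\end{proof}

Theorems~\ref{thm:mid}, \ref{thm:exp} and~\ref{thm:np} complete the proof of Theorem~\ref{thm:main}.

\section{Grading axiom $\SGS$}\label{sec:sgs}
The idea behind $\SGS$ is that members may agree to remove a group without agreeing on its replacement. Say that $s\in S-G$ \emph{would replace} $G$ if she supports $(G,G')$ for some $G'$.

\begin{definition}
A set $S$ is \emph{strongly $\delta$-stable} if, for every non-empty $G\subsetneq S$ that some member would replace, more than $\delta k$ members of $S-G$ would not.
\end{definition}

\begin{remark}\label{rem:emb}
Strong $0$-stability agrees with the strong group stability of \cite{ZWP}, except that it places no condition on groups larger than $V-S$. In \cite{ZWP}, the best $|V-S|$ members of such a group are compared with $V-S$, and this comparison violates $\Emb$.

In Example~\ref{ex}, the set $S=\{1,2,3,4\}$ fails it, because individual $4$ prefers $5$ to the best of $\{1,2,3\}$. If we add an individual whom everybody ranks last, $S$ becomes strongly group-stable. In both networks, $S$ belongs to the function $\C_{grow}$ of \cite{ZWP}, since it grows from the clique $\{1,2,3\}$. Thus neither $\C_{scomp}$ nor $\C_{grow}\cap\C_{scomp}$, as defined there, satisfies $\Emb$. By Lemma~\ref{lem:cons}, strong $0$-stability has no such defect.
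\end{remark}

Say that $s\in S$ \emph{backs} $u\in S$ if $u$ precedes every outsider in $\hat\pi_s$. For $s\ne u$, this means that $s$ would not replace $\{u\}$.

\begin{definition}[$\Back{\delta}$]
The function $\Back{\delta}$ returns the strongly $0$-stable sets allowed by $\SAp$ in which each member is backed by more than $\delta k$ members.
\end{definition}

\begin{theorem}\label{thm:sgs}
Let $0<\delta<1$. The function $\Back{\delta}$ is consistent and constructive, and contains the strongly $\delta$-stable communities of every consistent function. It can be listed in time $n^{O(\delta^{-1}\log(2/\delta))}$. For each positive integer $d<1/\delta$, some networks have $\Omega(n^d)$ strongly $\delta$-stable communities.
\end{theorem}
\begin{proof}
Consistency follows from Lemma~\ref{lem:cons}. For the containment, apply strong $\delta$-stability to $G=\{u\}$; if nobody would replace $\{u\}$, then all $k$ members back $u$.

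\textbf{Checking:} We use the greedy procedure of \cite{ZWP}. For each $u\in S$, start with $U=\{u\}$ and repeatedly add a member who would not replace $U$. This is tested against her $|U|$ best outsiders, if there are that many. If the process stops at $U\ne S$, then $S$ is not strongly $0$-stable. Conversely, suppose that all of $S-G$ would replace $G$. They would also replace every non-empty subset of $G$, so a process that starts in $G$ never leaves it.

\textbf{Listing:} Let $S\in\Back{\delta}(N)$. As in \cite[Lemma~1]{BBB}, we first cover most of $S$ by a few prefixes. The individuals backed by $s$ form a prefix of $\hat\pi_s$ inside $S$, and each member lies in more than $\delta k$ of these $k$ prefixes. Let $t=\lceil\delta^{-1}\ln(2/\delta)\rceil$. A union of $t$ random such prefixes misses at most $(1-\delta)^tk\le\delta k/2$ members in expectation. So one of the at most $n^{2t}$ unions $A$ of $t$ prefixes satisfies $A\subseteq S$ and $|S-A|\le\delta k/2$.

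For any non-empty $A$, call $u\in T$ \emph{safe} in $T$ if $u$ precedes all of $V-T$ in $\hat\pi_s$ for more than $\delta|A|/2$ individuals $s\in A$. Let $\mathcal{F}_A$ consist of the sets $T\subseteq V$ all of whose elements are safe. For the set $A$ found above, $S\in\mathcal{F}_A$.

Suppose $\mathcal{F}_A$ shatters a set $D$. For each $u\in D$, some $T\in\mathcal{F}_A$ has $T\cap D=\{u\}$. So more than $\delta|A|/2$ individuals $s\in A$ have $u$ first among $D$ in $\hat\pi_s$. These sets of individuals are disjoint, which gives $|D|<2/\delta$. The Sauer--Shelah lemma \cite{Sau} states that a family shattering no set of more than $\ell$ elements has at most $\sum_{i\le\ell}\binom ni$ members. Thus $|\mathcal{F}_A|\le(n+1)^{2/\delta}$.

An element that is safe in a set is safe in every superset. So repeatedly deleting unsafe elements from any set $Y$ leaves the largest member of $\mathcal{F}_A$ inside $Y$. Start from $V\in\mathcal{F}_A$, and apply this operation to $T-\{u\}$ for each newly found $T$ and each $u\in T$. Every $T_0\in\mathcal{F}_A$ is reached, by always choosing $u\in T-T_0$. We list $\mathcal{F}_A$ in this way for all $A$ and test each set for membership.

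\textbf{Lower bound:} Fix an integer $a$ with $a>\delta d(a+1)$. Take disjoint sets $K_1,\dots,K_d$ of size $ax$ and $X_1,\dots,X_d$ of size $x$. Everybody ranks $K=\bigcup_iK_i$ first, and the members of $K_i$ continue with $X_i$ in a common order. Let $S$ consist of $K$ and a prefix of each $X_i$. Nobody would replace a group that meets $K$. Any other group meets some $X_i$, and then the $ax>\delta k$ members of $K_i$ would not replace it. This gives $x^d=\Omega(n^d)$ communities.
\end{proof}

\section{Conclusion}\label{sec:end}
We graded group stability by the fraction $\delta$ of members who may abstain, and found transitions at $1/2$ and $2/3$. From $2/3$ on, a single consistent function captures all $\delta$-stable communities and can be listed in polynomial time. Below $2/3$, these communities can be too numerous to list, and for $\delta>0$ it is hard to list them even in output-polynomial time. Under strong group stability, any positive $\delta$ suffices. The parameter $\delta$ thus quantifies the trade-off between richness and selectivity raised in \cite{ZWP}.

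Two questions remain. At $\delta=2/3$ exactly, we have placed the number of communities only between $n\log n$ and $n^2$. Also, Algorithm~\ref{alg} separates the $\delta$-stable sets from those that are not $(3\delta-2)$-stable, but it does not decide $\delta$-stability exactly. How much can this gap be narrowed in polynomial time?

\begin{thebibliography}{99}
\bibitem{AGSS} S. Arora, R. Ge, S. Sachdeva and G. Schoenebeck. Finding overlapping communities in social networks: toward a rigorous approach. In \emph{EC}, pages 37--54, 2012.
\bibitem{BBB} M.-F. Balcan, C. Borgs, M. Braverman, J. Chayes and S.-H. Teng. Finding endogenously formed communities. In \emph{SODA}, pages 767--783, 2013. arXiv:1201.4899.
\bibitem{BA} S. Ben-David and M. Ackerman. Measures of clustering quality: a working set of axioms for clustering. In \emph{NIPS}, pages 121--128, 2008.
\bibitem{BCMT} C. Borgs, J. Chayes, A. Marple and S.-H. Teng. An axiomatic approach to community detection. In \emph{ITCS}, pages 135--146, 2016.
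\bibitem{BCMTfull} C. Borgs, J. Chayes, A. Marple and S.-H. Teng. Fixed-points of social choice: an axiomatic approach to network communities. arXiv:1410.5152, 2014.
\bibitem{Erd} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4):512--530, 2001.
\bibitem{Kle} J. Kleinberg. An impossibility theorem for clustering. In \emph{NIPS}, pages 446--453, 2002.
\bibitem{Rub} A. Rubinstein. Detecting communities is hard (and counting them is even harder). In \emph{ITCS}, 2017. arXiv:1611.08326.
\bibitem{Sau} N. Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 13:145--147, 1972.
\bibitem{ZWP} G. Zeng, Y. Wang, J. Pu, X. Liu, X. Sun and J. Zhang. Communities in preference networks: refined axioms and beyond. arXiv:1603.03543, 2016.
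\end{thebibliography}
\end{document}
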